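\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sfi}{\mathsf{i}}
\newcommand{\dto}{\stackrel{\sf d}{\longrightarrow}}

\begin{document}

\title{A short proof of the limiting null distribution of\\
center-outward rank distance covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the test of independence that applies distance covariance
to center-outward ranks and signs. Shi, Drton, and Han showed that the test
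statistic converges under the null hypothesis to a weighted sum of centered
chi-square variables. They deduced this from a combinatorial non-central limit
theorem for double- and multiple-indexed permutation statistics. We give a
short, self-contained proof of both results. It rests on one elementary
inequality: a multiple integral with respect to the empirical process of a
random permutation is bounded in $L^2$ by a constant times the supremum norm of
the integrand. The inequality removes all terms of order three and higher. It
also lets us replace the second-order kernel by a polynomial, for which the
linear central limit theorem suffices. The kernel need not be non-negative
definite or of product form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d.\ sample from the law of a pair
$(X,Y)$ with values in $\R^p\times\R^q$, and consider the hypothesis
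\begin{equation}\label{eq:H0}
H_0:\ X\text{ is independent of }Y.
\end{equation}
The distance covariance of \citet{SRB07} detects every departure from $H_0$
when first moments exist, but its null distribution involves the unknown
marginal laws. \citet{SDH22} and, independently, \citet{DS23} removed this
dependence by evaluating distance covariance on ranks defined through optimal
transport \citep{CGHH17,HBCM21}. The main theorem of \citet{SDH22}, their
Theorem~3.1, identifies the limiting null distribution of the resulting
statistic. The difficulty is that the statistic is a degenerate U-statistic of
order four whose inputs are dependent.

Three lines of proof are available. The original one passes through
combinatorial non-central limit theorems (non-CLTs), namely Theorems~4.1 and~4.2
of \citet{SDH22}. It expands kernels that vary with $n$ in their
eigenfunctions, and controls these by the spectral approximation theory of
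\citet{Atk67}. It then applies a multivariate Berry--Esseen bound \citep{BG93}
and exact variance formulas \citep{BE86}. A separate calculation bounds the
third-order term of the Hoeffding decomposition, and the higher orders are
omitted as similar.

The second line is that of \citet{DS23}. They write the V-statistic form of
distance covariance as a weighted integral involving empirical characteristic
functions, and use Stein's method to find the Gaussian limit of the underlying
process. This argument is tied to the integral representation. The third is due
to \citet{SHDH22}, who simplify the derivation through a H\'ajek
representation: empirical ranks are replaced by their population counterparts,
after which the limit theorem for degenerate U-statistics of independent
observations applies. That route needs the convergence of the empirical
transport maps. \citet{NB22} carry the second and third approaches over to more
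than two vectors.

This paper gives a proof that needs no convergence of eigenvalues or
eigenfunctions, no exact variance formula, no convergence of transport maps,
and no limit theorem for U-statistics. It covers the limiting null distribution
and both combinatorial non-CLTs, for kernels of every order. Its outside
ingredients are textbook facts on weak convergence, the Weierstrass
approximation theorem, and the spectral theorem for one fixed Hilbert--Schmidt
operator.

In detail, we expand the statistic in multiple integrals with respect to an
empirical process, bound their second moments, and approximate the leading
kernel by one of finite rank. For independent observations this is the method
of \citet{vM47} and \citet{Fil62}; see also \citet[Chap.~6]{Ser80}. Our
contribution is the observation that the moment bound this method requires
holds for a random permutation, and follows for all orders from a one-line
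recursion (Proposition~\ref{prop:moment}). We do not revisit the consistency of
the test, nor the score functions and local power treated by \citet{SHDH22}.

Section~\ref{sec:ranks} recalls center-outward ranks and signs, and
Section~\ref{sec:test} states the main theorem. Section~\ref{sec:theory}
contains the moment bound and the combinatorial non-CLT. The proofs are in
Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
Put $[n]=\{1,\dots,n\}$ and $(n)_m=n!/(n-m)!$. For a signed measure $M$, we
write $M(f)=\int f\,dM$ and denote its $\ell$-fold product by
$M^{\otimes\ell}$. If $M$ has finite support, $\|M\|_{\rm TV}$ is the sum of
the absolute values of its masses. The unit mass at $x$ is $\delta_x$. For
functions, $(f\otimes f')(w,w')=f(w)f'(w')$ and $\|f\|_\infty=\sup|f|$. We use
$\|\cdot\|$ for the Euclidean norm, $\|S\|_2=(\E S^2)^{1/2}$ for the $L^2$ norm
of a random variable, $\sfi$ for $\sqrt{-1}$, and $\dto$ for convergence in
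distribution.

\section{Center-outward ranks and signs}\label{sec:ranks}

Only the empirical version of the construction in \citet{HBCM21} is needed. Let
$U_d$ be the law of $R\Theta$, where $R$ is uniform on $[0,1)$ and $\Theta$ is
independent of $R$ and uniform on the unit sphere of $\R^d$.

\begin{definition}[Augmented grid]\label{def:grid}
For $d\ge2$, write $n=n_Rn_S+n_0$ with $0\le n_0<\min\{n_R,n_S\}$, where
$n_R,n_S\to\infty$ as $n\to\infty$. Fix unit vectors $r_1,\dots,r_{n_S}$ whose
empirical distribution converges weakly to the uniform law on the sphere. For
$d=1$, take the $n_S=2$ unit vectors $\pm1$, with $n_R=\lfloor n/2\rfloor$ and
$n_0=n-2n_R$. The multiset $\mathcal G^d_n$ consists of the points
$jr_k/(n_R+1)$, $j\in[n_R]$, $k\in[n_S]$, and $n_0$ copies of the origin.
\end{definition}

\begin{definition}[Empirical center-outward distribution function]
Given $X_1,\dots,X_n\in\R^d$, let $[F^{(n)}_{X,\pm}(X_i)]_{i=1}^n$ be the
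arrangement $[a_i]_{i=1}^n$ of $\mathcal G^d_n$ that minimizes
$\sum_i\|X_i-a_i\|^2$. The length of $(n_R+1)F^{(n)}_{X,\pm}(X_i)$ is the
center-outward rank of $X_i$, and its direction is the center-outward sign.
\end{definition}

The next two facts are known \citep[Propositions~2.2 and~2.4]{SDH22}; the
second goes back to \citet{HBCM21}. Their short proofs are included in the
appendix.

\begin{proposition}\label{prop:ranks}
(i) The empirical distribution of $\mathcal G^d_n$ converges weakly to $U_d$.

(ii) If $X_1,\dots,X_n$ are i.i.d.\ with a Lebesgue density, then
$[F^{(n)}_{X,\pm}(X_i)]_{i=1}^n$ is almost surely unique, and is uniformly
distributed over the arrangements of $\mathcal G^d_n$.
\end{proposition}

\section{The distribution-free test of independence}\label{sec:test}

The unbiased sample distance covariance is the U-statistic with kernel
\begin{equation}\label{eq:K}
K\big((x_1,y_1),\dots,(x_4,y_4)\big)
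:=\frac1{4\cdot4!}\sum_{\sigma}
s(x_{\sigma_1},\dots,x_{\sigma_4})\,s(y_{\sigma_1},\dots,y_{\sigma_4}),
\end{equation}
where $\sigma$ runs over the permutations of $[4]$ and
\[
s(t_1,t_2,t_3,t_4):=\|t_1-t_2\|+\|t_3-t_4\|-\|t_1-t_3\|-\|t_2-t_4\|.
\]
For a compactly supported probability measure $\mu$, define the centered
distance
\begin{equation}\label{eq:d}
d_\mu(x,x'):=\|x-x'\|-b_\mu(x)-b_\mu(x')+\mu(b_\mu),
\qquad b_\mu(x):=\int\|x-t\|\,d\mu(t).
\end{equation}

\begin{definition}[Test statistic of \citealp{SDH22}]
With $R_i:=(F^{(n)}_{X,\pm}(X_i),F^{(n)}_{Y,\pm}(Y_i))$, let
\[
\widehat M_n:=n\binom n4^{-1}\sum_{1\le i_1<\dots<i_4\le n}
K(R_{i_1},\dots,R_{i_4}).
\]
\end{definition}

\begin{theorem}[Limiting null distribution]\label{thm:null}
Suppose that $X$ and $Y$ have Lebesgue densities and that $H_0$ holds. Then, as
$n\to\infty$,
\[
\widehat M_n\dto\sum_{k}\lambda_k(\xi_k^2-1).
\]
Here the $\xi_k$ are i.i.d.\ standard Gaussian, and the $\lambda_k$ are the
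non-zero eigenvalues, counted with multiplicity, of the integral operator on
$L^2(U_p\otimes U_q)$ with kernel $d_{U_p}(x,x')\,d_{U_q}(y,y')$.
\end{theorem}

\begin{remark}
Theorem~3.1 of \citet{SDH22} is this statement for densities that are bounded
away from zero and infinity on every ball. That absolute continuity is enough
for such a result was already seen by \citet{DS23}.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

Under $H_0$, Proposition~\ref{prop:ranks} makes $\widehat M_n$ a function of
one uniform random permutation. Normal limits for such functions go back to
\citet{WW44} and \citet{Hoe51} for a single index and to \citet{Dan44} for two
indices; see \citet{ZBCL97} for error bounds. More recently, \citet{ZXDH26}
proved concentration inequalities for double-indexed statistics, and
\citet{Zha26} computed exact permutation variances for inner products of
U-centered arrays of any order. A much cruder estimate is enough here, provided
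that it holds for arbitrary bounded kernels of every order.

Let $\Omega_1$ and $\Omega_2$ be compact subsets of Euclidean spaces, and write
$w=(x,y)$ for a point of $\Omega:=\Omega_1\times\Omega_2$. For each $n$, fix
points $u_1,\dots,u_n\in\Omega_1$ and $v_1,\dots,v_n\in\Omega_2$, which may
repeat and may depend on $n$. Put
\[
\mu_n:=\frac1n\sum_{i=1}^n\delta_{u_i},\qquad
\nu_n:=\frac1n\sum_{i=1}^n\delta_{v_i},\qquad
P_n:=\mu_n\otimes\nu_n .
\]
For a uniform random permutation $\pi$ of $[n]$, let
\[
W_i:=(u_i,v_{\pi_i}),\qquad
\widehat P_n:=\frac1n\sum_{i=1}^n\delta_{W_i},\qquad
G_n:=\sqrt n\,(\widehat P_n-P_n).
\]

\begin{proposition}[Moment bound]\label{prop:moment}
For all $n,\ell\ge1$ and every bounded $f:\Omega^\ell\to\R$,
\[
\big\|G_n^{\otimes\ell}(f)\big\|_2\le(4\ell)^\ell\,\|f\|_\infty .
\]
\end{proposition}

Assume from now on that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, so that
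$P_n\to P:=\mu\otimes\nu$ weakly. Call a continuous function $\phi$ on $\Omega$
\emph{doubly centered} if
\[
\int\phi(x',y)\,d\mu(x')=\int\phi(x,y')\,d\nu(y')=0
\qquad\text{for all }(x,y)\in\Omega .
\]
Fix $m\ge2$, and let $h^{(n)}:\Omega^m\to\R$ be symmetric in its $m$ arguments.
For $0\le\ell\le m$, let $h^{(n)}_\ell$ be the function on $\Omega^\ell$
obtained by integrating the last $m-\ell$ arguments of $h^{(n)}$ with respect
to $P_n$. The associated multiple-indexed permutation statistic is
\[
\widehat\Pi_n:=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}
h^{(n)}(W_{i_1},\dots,W_{i_m}).
\]

\begin{theorem}[Combinatorial non-CLT]\label{thm:general}
Assume that
\begin{itemize}
\item[(i)] $\sup_n\|h^{(n)}\|_\infty<\infty$;
\item[(ii)] $h^{(n)}_1=0$ for every $n$;
\item[(iii)] $g^{(n)}:=\binom m2h^{(n)}_2$ converges uniformly on $\Omega^2$ to
a continuous function $g$, and $g(\cdot,w')$ is doubly centered for every
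$w'\in\Omega$.
\end{itemize}
Then $n\widehat\Pi_n\dto\sum_k\lambda_k(\xi_k^2-1)$, where the $\xi_k$ are
i.i.d.\ standard Gaussian and the $\lambda_k$ are the eigenvalues, counted with
multiplicity, of the integral operator on $L^2(P)$ with kernel $g$. The series
converges in $L^2$.
\end{theorem}

Kernels whose second-order part is a product give the two non-CLTs of
\citet{SDH22}.

\begin{corollary}\label{cor:product}
For $i=1,2$, let $g_i^{(n)}$ be symmetric continuous functions on $\Omega_i^2$
that converge uniformly to $g_i$. Suppose that
$\mu_n(g_1^{(n)}(x,\cdot))=\nu_n(g_2^{(n)}(y,\cdot))=0$ for all $x$, $y$, and
$n$. Assume that either
\begin{itemize}
\item[(a)] $m=2$ and $h^{(n)}(w,w')=g_1^{(n)}(x,x')\,g_2^{(n)}(y,y')$; or
\item[(b)] $h^{(n)}=h$ is a fixed bounded symmetric kernel with $h^{(n)}_1=0$
and $\binom m2h^{(n)}_2(w,w')=g_1^{(n)}(x,x')\,g_2^{(n)}(y,y')$.
\end{itemize}
Then
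\[
n\widehat\Pi_n\dto
\sum_{k_1,k_2}\lambda_{1,k_1}\lambda_{2,k_2}(\xi_{k_1,k_2}^2-1),
\]
where the $\xi_{k_1,k_2}$ are i.i.d.\ standard Gaussian, and the
$\lambda_{1,k}$ and $\lambda_{2,k}$ are the eigenvalues of the integral
operators with kernel $g_1$ on $L^2(\mu)$ and kernel $g_2$ on $L^2(\nu)$.
\end{corollary}

\begin{remark}
Cases (a) and (b) contain Theorems~4.1 and~4.2 of \citet{SDH22}, respectively.
Those theorems make further assumptions that are not used here, most notably
that each $g_i^{(n)}$ is non-negative definite.
\end{remark}

Theorem~\ref{thm:null} is the case of Theorem~\ref{thm:general} in which the
$u_i$ and $v_i$ list the two grids and $h^{(n)}=K$. The hypotheses are checked
in Section~\ref{sec:proof-null}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:ranks}}

\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
(i) The origin carries mass $n_0/n\to0$. A uniformly chosen non-zero grid point
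has independent length and direction, and these converge in distribution to $R$
and $\Theta$.

(ii) Two different arrangements $[a_i]$ and $[a_i']$ have the same cost only if
$\sum_iX_i^\top(a_i-a_i')=0$. This confines $(X_1,\dots,X_n)$ to a hyperplane,
so the minimizer is almost surely unique. Permuting the sample therefore
permutes the minimizer in the same way. Since the sample is exchangeable, all
arrangements are equally likely.
\end{proof}

\subsection{Proofs for Section~\ref{sec:test}}\label{sec:proof-null}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $\Omega_1$ and $\Omega_2$ be the closed unit balls of $\R^p$ and $\R^q$.
Let $[u_i]$ and $[v_i]$ list $\mathcal G_n^p$ and $\mathcal G_n^q$, and take
$h^{(n)}=K$. By Proposition~\ref{prop:ranks}(i), $\mu=U_p$ and $\nu=U_q$. By
Proposition~\ref{prop:ranks}(ii) and $H_0$, the sequence $[R_i]$ is distributed
as $[(u_{\sigma_i},v_{\tau_i})]$ for independent uniform permutations $\sigma$
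and $\tau$. Reordering these pairs gives $[W_i]$ with the uniform permutation
$\pi=\tau\circ\sigma^{-1}$. Hence $\widehat M_n$ has the same law as
$n\widehat\Pi_n$.

It remains to check the hypotheses of Theorem~\ref{thm:general}. The kernel $K$
is symmetric and bounded on $\Omega^4$, which gives (i). Its projections are
known \citep{YZS18} and can be found as follows. The centering terms in
\eqref{eq:d} cancel in $s$, so
\[
s(t_1,t_2,t_3,t_4)=d_{\mu_n}(t_1,t_2)+d_{\mu_n}(t_3,t_4)
-d_{\mu_n}(t_1,t_3)-d_{\mu_n}(t_2,t_4).
\]
Put $x$ and $x'$ in two of the four positions, and integrate the other two with
respect to $\mu_n$. Every term with an integrated argument vanishes. The result
is $\pm d_{\mu_n}(x,x')$ for the four pairs of positions in the display, and
zero for the other two pairs. The same holds, with the same signs, for $y$,
$y'$, and $\nu_n$. As $P_n$ is a product measure, $16$ of the $24$ summands in
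\eqref{eq:K} integrate to $d_{\mu_n}(x,x')d_{\nu_n}(y,y')$ and the rest to
zero. Thus
\[
g^{(n)}(w,w')=6h_2^{(n)}(w,w')=d_{\mu_n}(x,x')\,d_{\nu_n}(y,y'),
\]
and one more integration gives (ii).

The functions $b_{\mu_n}$ are $1$-Lipschitz and converge pointwise to $b_\mu$,
hence uniformly on $\Omega_1$. So $d_{\mu_n}\to d_\mu$ uniformly, and likewise
$d_{\nu_n}\to d_\nu$. The limit $g(w,w')=d_\mu(x,x')d_\nu(y,y')$ is continuous
and doubly centered in $w$, which gives (iii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}

\subsubsection{Proof of Proposition~\ref{prop:moment}}

Using a zero sum to eliminate an index that occurs only once is an old device
in the computation of permutation moments \citep{WW44,Hoe51}. It also drives
the third-order calculation of \citet{SDH22}. Applying it to signed measures,
and keeping track of nothing but their total variation, avoids all case
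distinctions.

\begin{proof}
Let $\eta_i:=\delta_{v_{\pi_i}}-\nu_n$. These random signed measures are
exchangeable, and
\[
\sum_{i=1}^n\eta_i=0,\qquad \|\eta_i\|_{\rm TV}\le2,\qquad
G_n=n^{-1/2}\sum_{i=1}^n\delta_{u_i}\otimes\eta_i .
\]
Put $k:=2\ell$. For $J=(j_1,\dots,j_k)\in[n]^k$, let
$M_J:=\E[\eta_{j_1}\otimes\dots\otimes\eta_{j_k}]$, a finitely supported signed
measure with $\|M_J\|_{\rm TV}\le2^k$. Since
$G_n^{\otimes\ell}(f)^2=G_n^{\otimes k}(f\otimes f)$,
\begin{equation}\label{eq:second}
\E\big[G_n^{\otimes\ell}(f)^2\big]
\le n^{-\ell}\,\|f\|_\infty^2\sum_{J\in[n]^k}\|M_J\|_{\rm TV}.
\end{equation}

For $1\le r\le\min\{n,k\}$, let $a_r$ be the maximum of $\|M_J\|_{\rm TV}$ over
the tuples $J$ with exactly $r$ distinct entries. If $r>\ell$, such a tuple has
an entry that occurs only once. Let this entry run through $[n]$ while the
others stay fixed. The $n$ resulting measures sum to zero, because
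$\sum_i\eta_i=0$. By exchangeability, the $n-r+1$ values that avoid the other
entries all give $M_J$. The remaining $r-1$ values give tuples with $r-1$
distinct entries. Therefore
\begin{equation}\label{eq:recursion}
(n-r+1)\,a_r\le(r-1)\,a_{r-1}\qquad\text{for }r>\ell,
\end{equation}
which implies $\binom nra_r\le\binom n{r-1}a_{r-1}$. The inequality
$\binom nra_r\le2^kn^\ell$ is immediate for $r\le\ell$, so it holds for all
$r$.

There are $\binom nrs_r$ tuples with exactly $r$ distinct entries, where $s_r$
is the number of maps from $[k]$ onto $[r]$. As $\sum_rs_r\le k^k$, the sum in
\eqref{eq:second} is at most $k^k2^kn^\ell=(4\ell)^{2\ell}n^\ell$.
\end{proof}

We record one consequence. Multiply out
$\widehat P_n^{\otimes\ell}=(P_n+n^{-1/2}G_n)^{\otimes\ell}$, and in each term
integrate first with respect to the factors $P_n$. This does not increase the
supremum norm, so Proposition~\ref{prop:moment} gives
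\begin{equation}\label{eq:lln}
\big\|\widehat P_n^{\otimes\ell}(f)-P_n^{\otimes\ell}(f)\big\|_2
\le C_\ell\,n^{-1/2}\|f\|_\infty ,
\end{equation}
where $C_\ell$ depends only on $\ell$.

\subsubsection{Proof of Theorem~\ref{thm:general}}

We start with a special case of the combinatorial central limit theorem of
\citet{Hoe51}. For completeness we prove it, using the exchangeable pair of
\citet{Ste86} and a differential equation for the characteristic function as in
\citet{Tik80}.

\begin{lemma}\label{lem:clt}
If $\phi$ is doubly centered, then $G_n(\phi)\dto N(0,\sigma^2)$ with
$\sigma^2:=P(\phi^2)$.
\end{lemma}

\begin{proof}
Let $S:=G_n(\phi)$ and $\psi_n(t):=\E e^{\sfi tS}$. Put
\[
D(w,w'):=\phi(x,y)+\phi(x',y')-\phi(x,y')-\phi(x',y),
\qquad D_{ij}:=D(W_i,W_j),
\]
so that $\sum_{i,j}D_{ij}=2n^{3/2}S$. Exchanging $\pi_i$ and $\pi_j$ preserves
the law of $\pi$ and turns $(D_{ij},S)$ into $(-D_{ij},S-n^{-1/2}D_{ij})$.
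Hence, uniformly in $i$, $j$, and $t$ in a bounded interval,
\[
2\,\E\big[D_{ij}e^{\sfi tS}\big]
=\E\big[D_{ij}e^{\sfi tS}\big(1-e^{-\sfi tD_{ij}/\sqrt n}\big)\big]
=\sfi t\,n^{-1/2}\,\E\big[D_{ij}^2e^{\sfi tS}\big]+O(n^{-1}).
\]
Summing over $i$ and $j$ gives
\[
\psi_n'(t)=\sfi\,\E\big[Se^{\sfi tS}\big]
=-\frac t4\,\E\big[\widehat P_n^{\otimes2}(D^2)\,e^{\sfi tS}\big]+O(n^{-1/2}).
\]
By \eqref{eq:lln} and weak convergence,
$\widehat P_n^{\otimes2}(D^2)\to P^{\otimes2}(D^2)$ in $L^2$. This limit equals
$4\sigma^2$, because the four terms of $D$ are orthogonal in
$L^2(P^{\otimes2})$. Thus $\psi_n'(t)+\sigma^2t\,\psi_n(t)\to0$ uniformly on
bounded intervals. Multiplying by $e^{\sigma^2t^2/2}$ and integrating from $0$
gives $\psi_n(t)\to e^{-\sigma^2t^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For a bounded function $f$ on $\Omega^2$, define
\[
Q_n(f):=G_n^{\otimes2}(f)-\int f(w,w)\,dP_n(w).
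\]
The map $Q_n$ is linear, and Proposition~\ref{prop:moment} gives
\begin{equation}\label{eq:Q}
\|Q_n(f)\|_2\le65\,\|f\|_\infty .
\end{equation}
Step~I reduces $n\widehat\Pi_n$ to $Q_n(g^{(n)})$, and Step~II finds the limit
of the latter.

\medskip
{\bf Step I.}
Let $\tilde h^{(n)}(w_1,\dots,w_{m-1}):=h^{(n)}(w_1,w_1,w_2,\dots,w_{m-1})$.
Sum $h^{(n)}(W_{i_1},\dots,W_{i_m})$ over all of $[n]^m$, and for each pair
$a<b$ subtract the sum over the tuples with $i_a=i_b$. Tuples with distinct
entries keep weight one, and tuples with exactly one coincident pair get weight
zero. There are $O(n^{m-2})$ other tuples, and their weights are bounded.
Dividing by $n^{m-1}$ and using (i), we get
\begin{equation}\label{eq:UV}
\frac{(n)_m}{n^m}\,n\widehat\Pi_n
=n\widehat P_n^{\otimes m}(h^{(n)})
-\binom m2\widehat P_n^{\otimes(m-1)}(\tilde h^{(n)})+O(n^{-1}),
\end{equation}
uniformly in $\pi$.

Since $h^{(n)}$ is symmetric and $\widehat P_n=P_n+n^{-1/2}G_n$, the first term
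on the right of \eqref{eq:UV} is
\[
\sum_{\ell=0}^m\binom m\ell n^{1-\ell/2}\,G_n^{\otimes\ell}(h^{(n)}_\ell).
\]
The summands with $\ell=0,1$ vanish by (ii), and the one with $\ell=2$ is
$G_n^{\otimes2}(g^{(n)})$. Those with $\ell\ge3$ are $O(n^{-1/2})$ in $L^2$ by
Proposition~\ref{prop:moment}. In the second term, \eqref{eq:lln} lets us
replace $\widehat P_n$ by $P_n$ at a cost of $O(n^{-1/2})$ in $L^2$, and
\[
\binom m2P_n^{\otimes(m-1)}(\tilde h^{(n)})=\int g^{(n)}(w,w)\,dP_n(w).
\]
So the right side of \eqref{eq:UV} differs from $Q_n(g^{(n)})$ by $O(n^{-1/2})$
in $L^2$. As $(n)_m/n^m\to1$, it suffices to find the limit of $Q_n(g^{(n)})$.

\medskip
{\bf Step II.}
We write the proposed limit as a double Wiener--It\^o integral \citep{Ito51},
which takes only a few lines to construct. By the spectral theorem, $L^2(P)$
has an orthonormal basis $[e_k]$ of eigenfunctions of the operator with kernel
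$g$, with eigenvalues $\lambda_k$, some of which may be zero. For continuous
$\phi$ on $\Omega$ and continuous symmetric $f$ on $\Omega^2$, put
$f_{kl}:=P^{\otimes2}(f\cdot e_k\otimes e_l)$ and
\[
Z(\phi):=\sum_kP(\phi e_k)\,\xi_k,\qquad
I(f):=\sum_{k,l}f_{kl}\,\big(\xi_k\xi_l-\E[\xi_k\xi_l]\big).
\]
The variables $\xi_k^2-1$ and $\xi_k\xi_l$, $k<l$, are orthogonal, with
variances $2$ and $1$. Hence the series for $I(f)$ converges in $L^2$, and
\begin{equation}\label{eq:I}
\|I(f)\|_2^2=2\sum_{k,l}f_{kl}^2\le2\|f\|_\infty^2 .
\end{equation}
The maps $Z$ and $I$ are linear. Passing to the limit in the partial sums shows
that
\[
Z(\phi)\sim N(0,P(\phi^2)),\qquad
I(\phi\otimes\phi)=Z(\phi)^2-P(\phi^2),\qquad
I(g)=\sum_k\lambda_k(\xi_k^2-1).
\]

Fix $\epsilon>0$. By the Weierstrass theorem, some polynomial is within
$\epsilon/16$ of $g$ on $\Omega^2$, and it can be taken symmetric in $(w,w')$.
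Diagonalizing its coefficient matrix writes it as a finite sum
$\sum_ac_a\,p_a\otimes p_a$, with real $c_a$ and polynomials $p_a$. The
operator
\[
(H\phi)(x,y):=\phi(x,y)-\int\phi(x',y)\,d\mu(x')
-\int\phi(x,y')\,d\nu(y')+P(\phi)
\]
projects the continuous functions onto the doubly centered ones, and
$\|H\phi\|_\infty\le4\|\phi\|_\infty$. Apply $H$ in each of the two arguments.
By (iii) this leaves $g$ unchanged. With $\phi_a:=Hp_a$, we thus obtain
\[
g_\epsilon:=\sum_ac_a\,\phi_a\otimes\phi_a,\qquad
\|g_\epsilon-g\|_\infty\le\epsilon .
\]

Linear combinations of the $\phi_a$ are doubly centered. By
Lemma~\ref{lem:clt} and the Cram\'er--Wold device, the finitely many variables
$G_n(\phi_a)$ converge jointly in distribution to the $Z(\phi_a)$. Therefore
\[
Q_n(g_\epsilon)=\sum_ac_a\big\{G_n(\phi_a)^2-P_n(\phi_a^2)\big\}
\dto\sum_ac_a\big\{Z(\phi_a)^2-P(\phi_a^2)\big\}=I(g_\epsilon).
\]
Apply \eqref{eq:Q} to $g^{(n)}-g_\epsilon$ and \eqref{eq:I} to $g_\epsilon-g$.
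For every bounded $1$-Lipschitz function $\theta$ on $\R$, this gives
\[
\limsup_{n\to\infty}\big|\E\,\theta(Q_n(g^{(n)}))-\E\,\theta(I(g))\big|
\le(65+\sqrt2)\,\epsilon .
\]
Since $\epsilon$ was arbitrary, $Q_n(g^{(n)})\dto I(g)$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:product}}

\begin{proof}
The functions $g_i^{(n)}$ are uniformly bounded, and their limits $g_i$ are
continuous. In both cases, then, conditions (i) and (ii) of
Theorem~\ref{thm:general} hold, and $g^{(n)}$ converges uniformly to
$g(w,w')=g_1(x,x')g_2(y,y')$. Uniform and weak convergence give
\[
\mu(g_1(x,\cdot))=\lim_n\mu_n(g_1^{(n)}(x,\cdot))=0,
\]
and likewise $\nu(g_2(y,\cdot))=0$, so (iii) holds. Finally, take orthonormal
eigenbases for $g_1$ in $L^2(\mu)$ and for $g_2$ in $L^2(\nu)$. Their products
form an orthonormal eigenbasis for $g$ in $L^2(P)$, with eigenvalues
$\lambda_{1,k_1}\lambda_{2,k_2}$.
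\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Atkinson(1967)]{Atk67}
Atkinson, K.~E. (1967). The numerical solution of the eigenvalue problem for
compact integral operators. \emph{Trans. Amer. Math. Soc.}, 129:458--465.

\bibitem[Barbour and Eagleson(1986)]{BE86}
Barbour, A.~D. and Eagleson, G.~K. (1986). Random association of symmetric
arrays. \emph{Stochastic Anal. Appl.}, 4:239--281.

\bibitem[Bolthausen and G\"otze(1993)]{BG93}
Bolthausen, E. and G\"otze, F. (1993). The rate of convergence for multivariate
sampling statistics. \emph{Ann. Statist.}, 21:1692--1710.

\bibitem[Chernozhukov et~al.(2017)]{CGHH17}
Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017).
Monge--Kantorovich depth, quantiles, ranks and signs.
\emph{Ann. Statist.}, 45:223--256.

\bibitem[Daniels(1944)]{Dan44}
Daniels, H.~E. (1944). The relation between measures of correlation in the
universe of sample permutations. \emph{Biometrika}, 33:129--135.

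\bibitem[Deb and Sen(2023)]{DS23}
Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free
nonparametric testing using measure transportation.
\emph{J. Amer. Statist. Assoc.}, 118:192--207. arXiv:1909.08733.

\bibitem[Filippova(1962)]{Fil62}
Filippova, A.~A. (1962). Mises' theorem on the asymptotic behavior of
functionals of empirical distribution functions and its statistical
applications. \emph{Teor. Veroyatnost. i Primenen.}, 7:26--60.

\bibitem[Hallin et~al.(2021)]{HBCM21}
Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021).
Distribution and quantile functions, ranks and signs in dimension $d$: a
measure transportation approach. \emph{Ann. Statist.}, 49:1139--1165.

\bibitem[Hoeffding(1951)]{Hoe51}
Hoeffding, W. (1951). A combinatorial central limit theorem.
\emph{Ann. Math. Statist.}, 22:558--566.

\bibitem[It\^o(1951)]{Ito51}
It\^o, K. (1951). Multiple Wiener integral.
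\emph{J. Math. Soc. Japan}, 3:157--169.

\bibitem[Niu and Bhattacharya(2022)]{NB22}
Niu, Z. and Bhattacharya, B.~B. (2022). Distribution-free joint independence
testing and robust independent component analysis using optimal transport.
arXiv:2211.15639.

\bibitem[Serfling(1980)]{Ser80}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical
Statistics}. Wiley, New York.

\bibitem[Shi et~al.(2022a)]{SDH22}
Shi, H., Drton, M., and Han, F. (2022a). Distribution-free consistent
independence tests via center-outward ranks and signs.
\emph{J. Amer. Statist. Assoc.}, 117:395--410. Results are numbered as in
arXiv:1909.10024.

\bibitem[Shi et~al.(2022b)]{SHDH22}
Shi, H., Hallin, M., Drton, M., and Han, F. (2022b). On universally consistent
and fully distribution-free rank tests of vector independence.
\emph{Ann. Statist.}, 50:1933--1959. arXiv:2007.02186.

\bibitem[Stein(1986)]{Ste86}
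Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of
Mathematical Statistics, Hayward, CA.

\bibitem[Sz\'ekely et~al.(2007)]{SRB07}
Sz\'ekely, G.~J., Rizzo, M.~L., and Bakirov, N.~K. (2007). Measuring and
testing dependence by correlation of distances.
\emph{Ann. Statist.}, 35:2769--2794.

\bibitem[Tikhomirov(1980)]{Tik80}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem
for weakly dependent random variables.
\emph{Theory Probab. Appl.}, 25:790--809.

\bibitem[von Mises(1947)]{vM47}
von Mises, R. (1947). On the asymptotic distribution of differentiable
statistical functions. \emph{Ann. Math. Statist.}, 18:309--348.

\bibitem[Wald and Wolfowitz(1944)]{WW44}
Wald, A. and Wolfowitz, J. (1944). Statistical tests based on permutations of
the observations. \emph{Ann. Math. Statist.}, 15:358--372.

\bibitem[Yao et~al.(2018)]{YZS18}
Yao, S., Zhang, X., and Shao, X. (2018). Testing mutual independence in high
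dimension via distance covariance.
\emph{J. R. Stat. Soc. Ser. B}, 80:455--480, and supplement.

\bibitem[Zhang(2026)]{Zha26}
Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order
theory. arXiv:2608.01364.

\bibitem[Zhao et~al.(1997)]{ZBCL97}
Zhao, L., Bai, Z., Chao, C.-C., and Liang, W.-Q. (1997). Error bound in a
central limit theorem of double-indexed permutation statistics.
\emph{Ann. Statist.}, 25:2210--2227.

\bibitem[Zou et~al.(2026)]{ZXDH26}
Zou, M., Xu, J., Ding, P., and Han, F. (2026). Decoupling and randomization for
double-indexed permutation statistics. arXiv:2601.20018.

\end{thebibliography}
}

\end{document}
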